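\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setenumerate{label=\textup{(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\dual[2]{\langle#1,#2\rangle}

\begin{document}
\title{Local versus global smoothness of convex functions on Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Banach spaces in which every convex function with Lipschitz derivative on an open convex set is locally the restriction of such a function on the whole space. These are the spaces with an equivalent $2$-uniformly smooth norm, and there the Lipschitz constant can be almost preserved. Every other space carries an analytic convex function on its unit ball of which no open piece can be extended. We find the exact order of the extension constant in every infinite-dimensional space. In dimension $n$ this constant can be of order $n$, but for $\ell_1^n$ it is polylogarithmic. Analogous characterizations are given for H\"older derivatives and, in separable spaces, for the classes $C^k$.
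\end{abstract}

\noindent\textbf{Keywords:} strong smoothness, convex extension, martingale type, smooth renorming

\noindent\textbf{MSC:} 26B25, 46B03, 46G05, 49J50

\section{Introduction}

Let $O$ be an open and convex subset of a real Banach space $X$. We call $f\colon O\to\R$ \emph{$L$-smooth} if it is convex and has an $L$-Lipschitz derivative. For $O=X$, this property has many equivalent forms, among them the cocoercivity of the Baillon--Haddad theorem and the inequality
\begin{equation}\label{eq:vi}
f(y)\ge f(z)+\dual{f'(z)}{y-z}+\frac1{2L}\norm{f'(y)-f'(z)}^2 .
\end{equation}
D.~Wachsmuth and G.~Wachsmuth \cite{WW} studied which of these equivalences survive for $O\ne X$. All of them would survive if $f$ had an $L$-smooth extension to $X$. The existence of such an extension was asked for in \cite{dKGT} and disproved by Drori \cite{Drori} on a Euclidean half-plane. In \cite[Lemma~3.3]{WW}, the failure of \eqref{eq:vi} is traced to the nonconvexity of the range of $f'$.

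This failure disappears locally. Every point of $O$ has a neighborhood on which \eqref{eq:vi} holds, since the argument of \cite[Theorem~3.1]{Drori} works for any norm. In a Hilbert space, the extension theorems of \cite{AM,THG} then show that $f$ agrees on this neighborhood with an $L$-smooth function on $X$. If $X$ has an equivalent $2$-uniformly smooth norm, the same holds with a multiple of $L$ by \cite[Theorem~5.5]{ALM}; see \cite{DM} for refinements. For data on arbitrary sets, these theorems fail in $c_0$, see \cite[Section~6]{ALM}. That does not decide the local question, in which $f$ is smooth on a ball and the ball may be shrunk at will. Indeed, if convexity is disregarded, smooth functions can be localized in spaces as rough as $C[0,1]$, see \cite{BR}.

We settle the local question in all Banach spaces. In Section~\ref{sec:main} we show that a $2$-uniformly smooth renorming is necessary, even for analytic $f$ and even if we only ask for agreement on \emph{some} nonempty open set. Thus, in $L^q(0,1)$ with $1\le q<2$, in $L^\infty(0,1)$ and in $C[0,1]$, smooth convex functions on open sets form a larger class than the global ones at every scale. The obstruction lies again in the convex hull of the range of $f'$.

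In Section~\ref{sec:const} we consider extension from the ball of radius $\delta$ for a function which is $1$-smooth on the unit ball. In every infinite-dimensional space, the best constant is of order $1+\delta^2S(X)$, where $S(X)$ is the square of the martingale type~$2$ constant. Section~\ref{sec:finite} shows that this formula gives the worst case in dimension $n$, but is far from the truth for $\ell_1^n$. There $S(X)=n$, while the best constant is $O(\log^2n)$. Section~\ref{sec:ck} treats the classes $C^k$ and G\^ateaux differentiability.

\section{Local extension of smooth convex functions}\label{sec:main}

Throughout, $B$ is the open unit ball of $X\neq\{0\}$, and $c,C>0$ are absolute constants which may change from line to line. For a differentiable convex function $f$ we write
\[
T_z(x):=f(z)+\dual{f'(z)}{x-z},\qquad D(x,z):=f(x)-T_z(x)\ge0,
\]
adding the function as a superscript if necessary. We have
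\begin{equation}\label{eq:three}
D(x,z)=D(x,y)+D(y,z)-\dual{f'(z)-f'(y)}{x-y}.
\end{equation}
By \cite[Theorem~3.1]{WW}, $f$ is $L$-smooth on an open convex set if and only if $D(x,z)\le\frac L2\norm{x-z}^2$ there. By the same theorem, a continuous convex function $F\colon X\to\R$ is $L$-smooth if
\begin{equation}\label{eq:mid}
F(x+h)+F(x-h)\le 2F(x)+L\norm h^2\qquad\forall x,h\in X,
\end{equation}
since \eqref{eq:mid} makes every function $t\mapsto\frac L2t^2\norm h^2-F(x+th)$ convex.

A \emph{random vector} is a function $v$ of finitely many independent uniform signs $r_1,\dots,r_N$. It is \emph{centered} if $\E v=0$. It generates the martingale $v_k:=\E[v\mid r_1,\dots,r_k]$. The increments have the form $dv_k:=v_k-v_{k-1}=r_ka_k$, where $a_k$ is \emph{predictable}, i.e., depends only on $r_1,\dots,r_{k-1}$. For $p\in(1,2]$ we set
\[
V_p(v):=\sum_{k=1}^N\E\norm{dv_k}^p,\qquad M(v):=\max_k\norm{v_k}.
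\]
Let $S_p(X)\in[1,\infty]$ be the least constant with $\E\norm v^p\le S_p(X)V_p(v)$ for all centered $v$. We abbreviate $V:=V_2$ and $S:=S_2$. The space $X$ is \emph{$p$-smoothable} if it has an equivalent norm with modulus of smoothness $O(t^p)$. By Pisier's theorem \cite{Pisier}, this holds if and only if $S_p(X)<\infty$.

Suppose that $F$ satisfies $D^F(x,z)\le H\norm{x-z}^p$ on its domain, that $v$ is centered, and that all points $a+v_k$ lie in this domain. Summing $\E[F(a+v_k)-F(a+v_{k-1})]=\E D^F(a+v_k,a+v_{k-1})$ gives
\begin{equation}\label{eq:walk}
\E D^F(a+v,a)\le H\,V_p(v).
\end{equation}

Our first lemma provides martingales which leave a ball at little cost. Its proof is Burkholder's good-$\lambda$ argument \cite{Burk}.

\begin{lemma}\label{lem:exit}
Let $A\ge1$ and $S_p(X)>2^{14}A$. Then there is a centered random vector $v$ with $M(v)\le5$ and $\P(\norm v\ge4)>A\,V_p(v)$.
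\end{lemma}
\begin{proof}
Suppose not, and let $v$ be any centered random vector. We stop its martingale at the first $k$ with $\norm{v_k}\ge4$ or $\norm{dv_{k+1}}>1$. The stopped martingale is bounded by $5$. Hence,
\[
\P(M(v)\ge4)\le A\,V_p(v)+\P\bigl(\max\nolimits_k\norm{dv_k}>1\bigr)\le2A\,V_p(v).
\]
By scaling, $\P(M(v)\ge\lambda)\le32A\lambda^{-p}V_p(v)$ for all $\lambda>0$ and all centered $v$.

Put $\sigma_k^p:=\sum_{j\le k}\norm{dv_j}^p$ and $\eta^p:=1/(576A)$. Let $\mu$ be the first $k$ with $\norm{v_k}>\lambda$, and let $w$ be the sum of those $dv_k$ for which $\mu<k$ and $\sigma_k\le\eta\lambda$. These conditions are predictable, and $V_p(w)\le\eta^p\lambda^p\,\P(M(v)>\lambda)$. If $M(v)>3\lambda$ and $\sigma_N\le\eta\lambda$, then $\norm{v_\mu}\le2\lambda$ and so $M(w)\ge\lambda$. The above estimate, applied to $w$, yields
\[
\P(M(v)>3\lambda)\le\tfrac1{18}\P(M(v)>\lambda)+\P(\sigma_N>\eta\lambda).
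\]
Integrating against $p\lambda^{p-1}\,\mathrm d\lambda$, we get $\frac19\E M(v)^p\le\frac1{18}\E M(v)^p+576A\,V_p(v)$. Thus, $S_p(X)\le18\cdot576A<2^{14}A$, a contradiction.
\end{proof}

The next lemma contains the main idea. A convex extension lies above all tangent planes of the given function, and hence above their averages. For a sum of quadratic-over-linear functions, these averages reproduce any prescribed list of functionals, while the smoothness constant does not depend on the length of the list.

\begin{lemma}\label{lem:q}
Let $u_1,\dots,u_m,\xi_1,\dots,\xi_m\in X^*$ satisfy $\norm{\xi_j}\le1$ and $\sum_ju_j(x)^2\le\norm x^2$ for all $x\in X$. Then
\[
q(x):=\sum_{j=1}^m\frac{u_j(x)^2}{2-\xi_j(x)}
\]
is $8$-smooth on $B$. If $e_i\in X$ satisfies $u_j(e_i)=\delta_{ij}$ and $\xi_j(e_i)=0$ for all $j$, and if $a\pm te_i\in B$, then
\begin{equation}\label{eq:avg}
\frac12\bigl(T^q_{a+te_i}(x)+T^q_{a-te_i}(x)\bigr)=T^q_a(x)+\frac{t^2\,(\xi_i(x)-2)}{(2-\xi_i(a))^2}\qquad\forall x\in X.
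\end{equation}
\end{lemma}
\begin{proof}
For $z\in B$ put $\beta_j:=u_j(z)/(2-\xi_j(z))$, so that $\sum_j\beta_j^2\le1$. Differentiation gives
\begin{equation}\label{eq:tangent}
T^q_z(x)=\sum_j\bigl[2\beta_ju_j(x)+\beta_j^2(\xi_j(x)-2)\bigr]
\end{equation}
and
\[
0\le q''(z)[h,h]=\sum_j\frac{2\,(u_j(h)+\beta_j\xi_j(h))^2}{2-\xi_j(z)}\le8\norm h^2 .
\]
Passing from $z=a$ to $z=a\pm te_i$ changes $\beta_i$ by $\pm t/(2-\xi_i(a))$ and leaves the other $\beta_j$ fixed. This proves \eqref{eq:avg}.
\end{proof}

In infinite dimensions there is always room for the functionals $u_j$. We use Dvoretzky's theorem \cite{Dvo}: every infinite-dimensional Banach space contains $2$-isomorphic copies of $\ell_2^m$ for all $m$.

\begin{lemma}\label{lem:room}
Let $\dim X=\infty$, let $Y\subset X^*$ be a finite-dimensional subspace and let $m\in\N$. Then there are $u_1,\dots,u_m\in X^*$ and $e_1,\dots,e_m\in X$ such that $\sum_ju_j(x)^2\le\norm x^2$ on $X$, $u_j(e_i)=\delta_{ij}$, $\norm{e_i}\le7$, and all elements of $Y$ vanish at all $e_i$.
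\end{lemma}
\begin{proof}
Let $Z\subset X$ be the common kernel of $Y$. Choose a finite set $W\subset B$ with $\max_{w\in W}\abs{\zeta(w)}\ge\norm\zeta/2$ for all $\zeta\in Y$. For $u\in W^\perp$ and $\zeta\in Y$ we get $\norm\zeta\le2\norm{u-\zeta}$, hence $\norm u\le3\norm{u-\zeta}$. Consequently, $\norm{u|_Z}=\operatorname{dist}(u,Y)\ge\norm u/3$.

Dvoretzky's theorem provides $u_j\in W^\perp$ with $\frac12\norm b_2\le\norm{\sum_jb_ju_j}\le\norm b_2$ for all $b\in\R^m$. The upper bound gives $\sum_ju_j(x)^2\le\norm x^2$. The image of $B\cap Z$ under $(u_j)_j$ is convex, and its support function is at least $\norm\cdot_2/6$. It therefore contains the open Euclidean ball of radius $1/6$, which yields the $e_i$.
\end{proof}

For the positive direction we glue with a smooth maximum, a standard device which we take from \cite{Azagra}.

\begin{lemma}\label{lem:glue}
Suppose that $X$ has an equivalent norm which is of class $C^k$ on $X\setminus\{0\}$. Then there is $\delta>0$ such that every bounded convex $C^k$ function on $B$ agrees on $\delta B$ with a convex $C^k$ function on $X$. If $X$ is $p$-smoothable, the same holds for convex functions with $(p-1)$-H\"older derivative.
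\end{lemma}
\begin{proof}
Denote the smooth norm by $\abs\cdot$ and the function by $f$. We may assume $\abs\cdot\ge\norm\cdot$ and $0\le f\le1$. Let $\theta\in C^\infty(\R)$ be convex with $\theta(s)=\abs s$ for $\abs s\ge1$. The function $\mu(s,t):=\frac12(s+t+\theta(s-t))$ is convex, nondecreasing in both variables, and equal to $\max\{s,t\}$ if $\abs{s-t}\ge1$. We set $F(x):=\mu(f(x),8\abs x-2)$ on $B$ and $F(x):=8\abs x-2$ for $\norm x>1/2$. The definitions agree on the overlap, so $F$ is convex. Moreover, $F=f$ on $\{\abs x\le1/8\}$. This proves the first claim.

In the second case, the derivative of $\abs\cdot$ is $(p-1)$-H\"older on $\{\abs x>1/16\}$, see \cite[Section~IV.5]{DGZ}. Thus, $F'$ is bounded and $(p-1)$-H\"older on each of the sets $\{\abs x<1/8\}$, $B\cap\{\abs x>1/16\}$ and $\{\norm x>1/2\}$. Any two sufficiently close points lie in one of these sets, and the claim follows.
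\end{proof}

We can now state and prove the characterization. The case $p=2$ is that of Lipschitz derivatives.

\begin{theorem}\label{thm:main}
For a Banach space $X$ and $p\in(1,2]$, the following are equivalent.
\begin{enumerate}
\item $X$ is $p$-smoothable.
\item Every convex function with $(p-1)$-H\"older derivative on an open convex set agrees, near each point, with a convex function on $X$ with $(p-1)$-H\"older derivative.
\item Every real-analytic $1$-smooth function on $B$ agrees, on some nonempty open set, with a convex function on $6B$ with $(p-1)$-H\"older derivative.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:glue} gives ``(i)$\Rightarrow$(ii)'', and ``(ii)$\Rightarrow$(iii)'' is clear.

``(iii)$\Rightarrow$(i)'': Suppose that $S_p(X)=\infty$. In particular, $\dim X=\infty$. We put $w_k:=2^{-k^2}$ and construct functions $q_k$, $k\ge1$, by induction. Lemma~\ref{lem:exit} yields a centered random vector $v^k$ with $M(v^k)\le5$ and
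\begin{equation}\label{eq:cheap}
\P(\norm{v^k}\ge4)>\frac k{w_k}V_p(v^k).
\end{equation}
Choose finitely many $\xi^k_i\in X^*$ of norm one such that each value $h$ of $v^k$ satisfies $\xi^k_i(h)=\norm h$ for some $i$. Let $Y$ be spanned by these functionals and by all $u^j_i,\xi^j_i$ with $j<k$. Lemma~\ref{lem:room} provides $u^k_i$ and $e^k_i$, and we let $q_k$ be the function of Lemma~\ref{lem:q} formed with the $u_i^k$ and $\xi_i^k$. Define
\[
f:=\sum_{k\ge1}w_kq_k\qquad\text{on }B.
\]
Since $q_k(0)=0$, $q_k'(0)=0$ and $\sum_kw_k<1$, the function $f$ is $8$-smooth. On the set $B+\mathrm iB$ in the complexification of $X$, each $q_k$ is holomorphic and bounded by $2$. Hence, $f$ is real-analytic.

By (iii), applied to $f/8$, there is a convex function $F$ on $6B$ with $D^F(x,z)\le H\norm{x-z}^p$ which agrees with $f$ on some ball $a+8tB\subset B$. Fix $k$ and a value $h$ of $v^k$ with $\norm h\ge4$, and let $\xi^k_i(h)=\norm h$. For $x:=a+h\in6B$ and $b_\pm:=a\pm te^k_i$, convexity of $F$ gives
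\[
D^F(x,a)\ge\tfrac12\bigl(T^f_{b_+}(x)+T^f_{b_-}(x)\bigr)-T^f_a(x).
\]
The right-hand side is linear in $f$, and we split it into three parts. The terms $q_j$ with $j<k$ contribute zero by \eqref{eq:tangent}, since their functionals vanish at $e^k_i$. The term $w_kq_k$ contributes at least $w_kt^2/9$ by \eqref{eq:avg}, since $\xi^k_i(x)\ge3$. The tail $\psi:=\sum_{j>k}w_jq_j$ is $8\tau_k$-smooth, where $\tau_k:=\sum_{j>k}w_j$. Thus,
\[
T^\psi_{b_\pm}(x)-T^\psi_a(x)=D^\psi(b_\pm,a)+\dual{\psi'(b_\pm)-\psi'(a)}{x-b_\pm}\ge-56\tau_k .
\]
As $\tau_k/w_k\to0$, we obtain $D^F(a+h,a)\ge w_kt^2/10$ for all large $k$ and all such $h$. Together with $D^F\ge0$, \eqref{eq:cheap} and \eqref{eq:walk}, this leads to
\[
\frac{kt^2}{10}V_p(v^k)<\E D^F(a+v^k,a)\le H\,V_p(v^k).
\]
This is impossible for large $k$.
\end{proof}

\begin{example}
The space $L^q(0,1)$, $1<q<\infty$, is $p$-smoothable exactly for $p\le\min\{q,2\}$. For $q<2$, the best H\"older exponent which can be guaranteed for the derivative of a local convex extension of a $1$-smooth function is therefore $q-1$. In $L^1(0,1)$, $L^\infty(0,1)$, $c_0$ and $C[0,1]$, no positive exponent can be guaranteed.

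The convexity of the extension is essential. Let $f$ be $1$-smooth on the unit ball of $C[0,1]$, and let $\chi\in C_c^\infty(\R)$ satisfy $\abs\chi\le1/2$ and $\chi(s)=s$ near $0$. As in \cite{BR}, the function $x\mapsto f(\chi\circ x)$ is defined on the whole space and agrees with $f$ near $0$. It has a Lipschitz derivative.
\end{example}

\section{The extension constant}\label{sec:const}

For $\delta\in(0,1/2]$, let $K_\delta(X)$ be the infimum of all $K$ such that every $1$-smooth function on $B$ agrees on $\delta B$ with a $K$-smooth function on $X$. The function $\frac12\xi^2$ with $\norm\xi=1$ shows that $K_\delta(X)\ge1$.

In the next two lemmas, $f$ is $1$-smooth on $B$. If $z$ is a random vector in $B$, then $f'(z)$ is a random vector in $X^*$. We construct extensions as a supremum over martingales, in the manner of Pisier's renorming \cite{Pisier}.

\begin{lemma}\label{lem:ext}
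Let $U\subset B$ be nonempty and $K>0$. Suppose that
\begin{equation}\label{eq:crit}
V(f'(z))\le2K\,\E D(y,z)
\end{equation}
for all $y\in U$ and all random vectors $z$ in $U$. Then $f$ agrees on $U$ with a $K$-smooth function on $X$.
\end{lemma}
\begin{proof}
For a random vector $z$ in $U$ put $A_z(x):=\E T_z(x)+V(f'(z))/(2K)$, and let $F:=\sup_zA_z$. This function is convex and lower semicontinuous. For $y\in U$, we get $F(y)\le f(y)$ from \eqref{eq:crit}, and the choice $z\equiv y$ gives equality.

Given $z_+$ and $z_-$, let $z$ be obtained by choosing between them with a new first sign. With $d:=\frac12(\E f'(z_+)-\E f'(z_-))$ we have $V(f'(z))=\norm d^2+\frac12V(f'(z_+))+\frac12V(f'(z_-))$. Hence,
\[
A_{z_+}(x+h)+A_{z_-}(x-h)=2A_z(x)+2\dual dh-\frac{\norm d^2}K\le2F(x)+K\norm h^2 .
\]
Thus, $F$ satisfies \eqref{eq:mid} with $L=K$. Taking $x\in U$ shows that $F$ is finite everywhere. It is therefore continuous and $K$-smooth.
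\end{proof}

On the whole space, \eqref{eq:crit} follows by testing with a martingale in $X$ dual to that of $f'(z)$. On the ball, this martingale has to be stopped. We estimate the part lost by stopping in terms of the unknown constant itself.

\begin{lemma}\label{lem:stop}
Let $S:=S(X)<\infty$, $y\in\frac12B$ and $\Delta>0$. Every random vector $z$ in $B$ with $D(y,z)\le\Delta$ satisfies
\[
V(f'(z))\le2(1+32S\Delta)\,\E D(y,z).
\]
\end{lemma}
\begin{proof}
Fix $N$, and let $K$ be the least constant for which \eqref{eq:crit} holds for all such $z$ depending on at most $N$ signs. We first check that $K$ is finite. Put $\eta:=\norm{f'(z)-f'(y)}<2$. Using \eqref{eq:three} for all $x$ with $\norm{x-y}=\eta/4$, we find $D(y,z)\ge\eta^2/8$. Hence, $V(f'(z))\le4N\,\E\eta^2\le32N\,\E D(y,z)$.

We may assume $K>1$. Let $z$ be admissible with $V:=V(f'(z))>0$, and let $r_ka_k$ be the increments of $f'(z)$. For $\theta\in(0,1)$, choose predictable $b_k\in X$ with $\norm{b_k}=\norm{a_k}$ and $\dual{a_k}{b_k}\ge\theta\norm{a_k}^2$. Put $v:=K^{-1}\sum_kr_kb_k$. Let $\tau$ be the first $k$ for which one of the two possible values of $v_{k+1}$ has norm greater than $1/2$, with $\tau:=N$ if there is none. By Doob's maximal inequality,
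\[
\P(\tau<N)\le2\,\P(M(v)>1/2)\le8\,\E\norm v^2\le8SV/K^2 .
\]
Fixing the first $\tau$ signs turns $z$ into another admissible random vector. The definition of $K$ therefore gives
\[
\E\sum_{k>\tau}\norm{a_k}^2\le2K\Delta\,\P(\tau<N)\le16S\Delta V/K .
\]
The points $y+v_k$ with $k\le\tau$ lie in $B$. We insert $x=y+v_\tau$ in \eqref{eq:three} and use $D(x,z)\ge0$ and \eqref{eq:walk} to obtain
\[
\E D(y,z)\ge\E\dual{f'(z)-f'(y)}{v_\tau}-\frac V{2K^2}\ge\frac\theta K\Bigl(V-\frac{16S\Delta V}K\Bigr)-\frac V{2K^2}.
\]
The infimum of $\E D(y,z)/V$ over these $z$ equals $1/(2K)$. Letting $\theta\to1$, we arrive at $\frac1{2K}\ge\frac1K-\frac{1+32S\Delta}{2K^2}$, that is, $K\le1+32S\Delta$.
\end{proof}

\begin{theorem}\label{thm:const}
Let $\delta\in(0,1/2]$. Every Banach space satisfies
\[
K_\delta(X)\le1+64\,\delta^2S(X).
\]
If $\dim X=\infty$, then also $K_\delta(X)\ge\max\{1,c\,\delta^2S(X)\}$.
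\end{theorem}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:ext} and~\ref{lem:stop} with $U=\delta B$ and $\Delta=2\delta^2$.

For the lower bound we may assume $S(X)>2^{14}$. Let $1\le A<2^{-14}S(X)$ and take $v$ from Lemma~\ref{lem:exit}. Choose functionals $\xi_i$ of norm one which norm the values of $v$, apply Lemma~\ref{lem:room} to their span, and form $q$ as in Lemma~\ref{lem:q}. Suppose that $F$ is $K$-smooth on $X$ and equals $q/8$ on $\delta B$. Then $F=D^F(\cdot,0)\ge0$. By \eqref{eq:avg} with $a=0$ and $t=\delta/8$, we have $F(v)\ge\delta^2/1024$ whenever $\norm v\ge4$. Now \eqref{eq:walk} gives $K\ge A\delta^2/512$.
\end{proof}

After translation and scaling, Theorems~\ref{thm:main} and~\ref{thm:const} give a dichotomy. If $X$ is $2$-smoothable, every $L$-smooth function agrees near each point with a global $L'$-smooth function, for every $L'>L$. Otherwise, there is an $L$-smooth function for which no point and no $L'$ will do.

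\begin{remark}
The role of the range of $f'$, observed in \cite{WW}, is visible in Lemma~\ref{lem:ext}. Suppose that \eqref{eq:vi} holds on $U$ with $L=1$ and that $f'(U)$ is convex. The martingale of $f'(z)$ then has the form $f'(z^k)$ with $z^k\in U$ depending on $r_1,\dots,r_k$ and $z^N=z$. By \eqref{eq:three},
\[
\E[D(y,z^k)-D(y,z^{k-1})]=\E D(z^{k-1},z^k)\ge\tfrac12\E\norm{f'(z^k)-f'(z^{k-1})}^2 .
\]
Summation gives \eqref{eq:crit} with $K=1$, in every Banach space.
\end{remark}

\section{Finite-dimensional spaces}\label{sec:finite}

The lower bound in Theorem~\ref{thm:const} uses one Euclidean direction for each functional $\xi_i$. A finite-dimensional space may lack the room for this, and we show that $\ell_1^n$ behaves much better than its martingale type suggests. We need the following variant of Pinsker's inequality.

\begin{lemma}\label{lem:info}
Let $\Omega$ be countable. For $\omega\in\Omega$, let $\gamma_\omega$ be a vector of norm at most $\lambda$ and let $\pi_\omega>0$, where $\sum_\omega\pi_\omega\le1$. Put $l_\omega:=\log(1+1/\pi_\omega)$, and add an index $\emptyset$ with $\gamma_\emptyset:=0$ and $l_\emptyset:=0$. Then every random index $\iota\in\Omega\cup\{\emptyset\}$ satisfies $V(\gamma_\iota)\le4\lambda^2\,\E l_\iota$.
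\end{lemma}
\begin{proof}
Since $\iota$ takes finitely many values, we may assume that $\Omega$ is finite. For nonnegative $\mu\in\R^\Omega$ with $\norm\mu_1\le1$ set $\Phi(\mu):=\sum_\omega\mu_\omega\log(1+\mu_\omega/\pi_\omega)\ge0$. By the Cauchy--Schwarz inequality,
\[
\Phi''(\mu)[\nu,\nu]\ge\sum_\omega\frac{\nu_\omega^2}{\pi_\omega+\mu_\omega}\ge\frac12\norm\nu_1^2 .
\]
Hence, the martingale $\mu^k_\omega:=\P(\iota=\omega\mid r_1,\dots,r_k)$ satisfies $\sum_k\E\norm{\mu^k-\mu^{k-1}}_1^2\le4\,\E\Phi(\mu^N)=4\,\E l_\iota$. The martingale of $\gamma_\iota$ is $\sum_\omega\mu^k_\omega\gamma_\omega$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $n\ge2$ and $\delta\in(0,1/2]$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every $n$-dimensional space satisfies $K_\delta(X)\le1+64\delta^2n$, and some $n$-dimensional space satisfies $K_\delta(X)\ge c\,\delta^2n$.
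\item We have $S(\ell_1^n)=n$, but $c\,\delta^2\log n\le K_\delta(\ell_1^n)\le C\log^2n$.
\end{enumerate}
\end{theorem}
\begin{proof}
We denote the coordinate vectors by $e_i$. By John's theorem, $X$ is $\sqrt n$-isomorphic to $\ell_2^n$, so $S(X)\le n$. The random vector $\sum_ir_ie_i$ shows equality for $\ell_1^n$. Theorem~\ref{thm:const} gives the upper bound in (a). Since $K_\delta\ge1$, it suffices to prove the lower bounds for $n\ge13$.

\emph{Lower bound in (a).}
Let $m:=\lfloor n/13\rfloor$, $d:=n-m\ge12m$, and equip $X:=\R^d\times\R^m$ with the norm $\max\{\norm x_2,\norm h_1\}$. There are unit vectors $u_\sigma\in\R^d$, $\sigma\in\{\pm1\}^m$, with $\abs{\dual{u_\sigma}{u_{\sigma'}}}\le1/2$ for $\sigma\ne\sigma'$. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the probability of failure by $4^me^{-d/8}<1$. Define
\[
\rho_\sigma(x):=\bigl(\abs{\dual{u_\sigma}x}-\tfrac9{10}\norm x_2\bigr)_+,\qquad
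f(x,h):=\frac12\norm x_2^2+\sum_\sigma\frac{\rho_\sigma(x)^2}{2-\dual\sigma h}.
\]
Since $9/10>\cos(\pi/6)$, at most one $\rho_\sigma$ is positive at any point. Where $\rho=\rho_\sigma>0$, put $s:=2-\dual\sigma h$ and $\beta:=\rho/s$. The second derivative of the corresponding summand in the direction $(\dot x,\dot h)$ is
\[
\frac2s\bigl(\rho'(x)\dot x+\beta\dual\sigma{\dot h}\bigr)^2+2\beta\,\rho''(x)[\dot x,\dot x].
\]
On $B$ we have $s\ge1$, $\beta\le\norm x_2/10$, $\norm{\rho'(x)}_2\le19/10$ and $-I/\norm x_2\preceq\rho''(x)\preceq0$. The expression therefore lies between $-\frac15\norm{\dot x}_2^2$ and $8\norm{(\dot x,\dot h)}^2$. As $f$ is $C^1$, and piecewise $C^2$ on every line, it is $9$-smooth on $B$.

Let $F$ be an $L$-smooth extension of $f|_{\delta B}$ and $t:=\delta/2$. The tangent planes at the points $(tu_\sigma,0)$ give $F(0,h)\ge\frac{t^2}{400}(\norm h_1-202)$. We apply \eqref{eq:walk} with $a=0$ and $v=(0,\frac{602}m\sum_{i\le m}r_ie_i)$ and get $t^2\le602^2L/(2m)$. Thus, $L\ge c\,\delta^2n$.

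\emph{Lower bound in (b).}
Let $m$ be maximal with $m+2^m\le n$. In Lemma~\ref{lem:q}, let the $\xi_j$ be the $2^m$ sign vectors on the first $m$ coordinates, and let the $u_j$ be the next $2^m$ coordinate functionals. By \eqref{eq:avg} with $t=\delta/2$, an $L$-smooth extension $F$ of $q|_{\delta B}$ satisfies $F(v)\ge t^2$ for $v:=\frac6m\sum_{i\le m}r_ie_i$. Now \eqref{eq:walk} gives $t^2\le18L/m$.

\emph{Upper bound in (b).}
We use a chaining argument, which combines greedy coordinate descent with Maurey's sampling method \cite{Maurey}. Let $f$ be $1$-smooth on $B$ and fix $y\in\frac12B$. Put $\varepsilon_l:=4^{-l}$, $J:=\lceil\log_4n\rceil$ and
\[
\mathcal A:=\{-y\}\cup\{\pm\varepsilon_le_i: 1\le l\le J+2,\ 1\le i\le n\}.
\]
We claim that for each $z\in\frac12B$ there are points $x_0=y,x_1,\dots,x_J\in B$ such that $x_l-y$ is the sum of a list of $m_l$ elements of $\mathcal A$, where $m_0=0$ and
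\begin{equation}\label{eq:code}
\norm{f'(x_l)-f'(z)}_\infty\le\varepsilon_l,\qquad\sum_{l=1}^J\varepsilon_l^2m_l\le110\,D(y,z).
\end{equation}
The first condition holds for $l=0$. If $\norm{f'(x)-f'(z)}_\infty>\varepsilon$, then by \eqref{eq:three} a suitable move $x\mapsto x\pm\varepsilon e_i$ decreases $D(x,z)$ by at least $\varepsilon^2/2$, provided that it stays in $B$. We call this an $\varepsilon$-step. Abbreviate $D:=D(y,z)$. If $D=0$, no step from $y$ is possible and we take $x_l=y$ for all $l$. Let $D>0$.

As long as $\varepsilon_l\ge8D$, we obtain $x_l$ from $x_{l-1}$ by making $\varepsilon_l$-steps until the first condition in \eqref{eq:code} holds. The squares of all step lengths add up to at most $2D$, so the lengths add up to at most $1/4$. Since a single step has length at most $1/4$, no step leaves $B$. Here, $m_l$ is the number of steps made so far. These levels contribute at most $\frac{16}{15}\cdot2D\le3D$ to the sum in \eqref{eq:code}.

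If $\varepsilon_l<8D$, we start afresh. The point $z$ is the mean of a probability distribution on $\{\pm e_i/2\}$. Let $s_1,\dots,s_P$ be $P:=8/\varepsilon_l$ independent samples. The martingale $z+\frac1P\sum_{j\le k}(s_j-z)$ stays in the closure of $\frac12B$ and has increments of norm at most $1/P$. By the argument for \eqref{eq:walk}, some realization $x$ of $\frac1P\sum_js_j$ satisfies $D(x,z)\le1/(2P)=\varepsilon_l/16$. This $x$ is a sum of $P$ vectors $\pm\varepsilon_{l+2}e_i$. From $x$, we reach a suitable $x_l$ by at most $1/(8\varepsilon_l)$ further $\varepsilon_l$-steps, none of which leaves $B$. Counting the element $-y$, we get $m_l\le10/\varepsilon_l$. These levels contribute at most $10\sum_{\varepsilon_l<8D}\varepsilon_l\le107D$. This proves \eqref{eq:code}.

We fix these lists for every $z\in\frac12B$ and put $\gamma_l(z):=f'(x_l)-f'(x_{l-1})$. Then $\norm{\gamma_l(z)}_\infty\le5\varepsilon_l$. Moreover, $\gamma_l(z)$ is determined by a pair of lists of total length $m=m_{l-1}+m_l$, and it vanishes if $m=0$. There are at most $(2\abs{\mathcal A})^m$ such pairs for each $m\ge1$, and we give each the weight $(4\abs{\mathcal A})^{-m}$. For every random vector $z$ in $\frac12B$, Lemma~\ref{lem:info} and \eqref{eq:code} yield
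\begin{equation}\label{eq:levels}
\sum_{l=1}^JV(\gamma_l(z))\le100\log(8\abs{\mathcal A})\sum_{l=1}^J\varepsilon_l^2\,\E(m_{l-1}+m_l)\le C\log n\;\E D(y,z).
\end{equation}

It remains to check \eqref{eq:crit}. Given a random vector $z$ in $\frac12B$, set $(\check z,\hat z):=(z,y)$ where $D(y,z)\le1/n$, and $(\check z,\hat z):=(y,z)$ elsewhere. Then
\[
f'(z)=f'(\check z)+\sum_{l=1}^J\gamma_l(\hat z)+R,\qquad R:=f'(\hat z)-f'(x_J(\hat z)).
\]
Lemma~\ref{lem:stop} with $\Delta=1/n$ gives $V(f'(\check z))\le66\,\E D(y,z)$. The remainder $R$ vanishes where $D(y,z)\le1/n$, and $\norm R_\infty\le1/n$. Since martingale increments in $\ell_2^n$ are orthogonal,
\[
V(R)\le\E\norm R_2^2\le\tfrac1n\P\bigl(D(y,z)>\tfrac1n\bigr)\le\E D(y,z).
\]
Finally, $V^{1/2}$ is a seminorm. The Cauchy--Schwarz inequality and \eqref{eq:levels} for $\hat z$ thus give $V(f'(z))\le(J+2)\,C\log n\;\E D(y,z)$. We conclude by Lemma~\ref{lem:ext}.
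\end{proof}

\section{Other classes of differentiable convex functions}\label{sec:ck}

If no modulus of continuity is prescribed for the derivative, martingales are not needed. In a separable space we can force every convex extension to be coercive, and then the following standard observation applies.

\begin{lemma}\label{lem:norm}
Let $F\colon X\to\R$ be continuous and convex, and suppose that $G(x):=F(x)+F(-x)\to\infty$ as $\norm x\to\infty$. If $F$ is G\^ateaux differentiable, or of class $C^k$, then $X$ has an equivalent norm with the same property on $X\setminus\{0\}$.
\end{lemma}
\begin{proof}
The set $\{G\le G(0)+1\}$ is the unit ball of an equivalent norm. At a boundary point $x$, convexity gives $\dual{G'(x)}x\ge1$, and the normal cone is the ray spanned by $G'(x)$. Hence, the norm is G\^ateaux differentiable. In the $C^k$ case we apply the implicit function theorem to the equation $G(x/s)=G(0)+1$.
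\end{proof}

\begin{theorem}\label{thm:ck}
For a separable Banach space $X$ and $k\in\N\cup\{\infty\}$, the following are equivalent.
\begin{enumerate}
\item $X$ has an equivalent norm which is of class $C^k$ on $X\setminus\{0\}$.
\item There is $\delta>0$ such that every bounded convex $C^k$ function on $B$ agrees on $\delta B$ with a convex $C^k$ function on $X$.
\end{enumerate}
For $k=1$, they are also equivalent to the following.
\begin{enumerate}[resume]
\item Every convex $C^1$ function on $B$ agrees near $0$ with a convex $C^1$ function on $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:glue}, (i) implies (ii) and, after passing to a ball on which the function is bounded, (iii). For the converse implications we may assume $\dim X=\infty$.

By \cite{OP}, there is a biorthogonal system $(e_i,u_i)_{i\in\N}$ with $\norm{u_i}=1$ and $\kappa:=\sup_i\norm{e_i}<\infty$ such that the $e_i$ span a dense subspace and the $u_i$ separate points. In particular, $u_i(x)\to0$ for every $x$. Let $(\zeta_i)$ be a sequence of functionals of norm one with $\sup_i\zeta_i=\norm\cdot$, in which every term occurs infinitely often. The functionals $\xi_i:=(\zeta_i-\zeta_i(e_i)u_i)/(1+\kappa)$ satisfy
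\[
\norm{\xi_i}\le1,\qquad\xi_i(e_i)=0,\qquad\sup_i\xi_i(x)\ge\frac{\norm x}{1+\kappa}.
\]
We combine the functions $q_i:=u_i^2/(2-\xi_i)$ by the classical smooth Orlicz norm on $c_0$, see \cite[Section~V.1]{DGZ}. Let $\varphi\in C^\infty(\R)$ be convex with $\varphi=0$ on $(-\infty,1/2]$ and $\varphi(1)=1$, and set
\[
f(x):=\inf\Bigl\{s>0:\sum_i\varphi(q_i(x)/s)\le1\Bigr\}\qquad\text{for }x\in B.
\]
This is a monotone norm of nonnegative convex functions, so $f$ is convex. We have $\max_iq_i\le f\le2\max_iq_i$, hence $0<f(x)\le2\norm x^2$ for $x\ne0$. Near $(x,f(x))$ with $x\ne0$, only finitely many summands are nonzero, and the sum has a negative derivative in $s$. By the implicit function theorem, $f$ is $C^\infty$ on $B\setminus\{0\}$. It is also Fr\'echet differentiable at $0$ and, being convex, of class $C^1$ on $B$.

Let $0<t<1/\kappa$. For $x$ near $\pm te_i$ and all $j\ne i$, we have $q_j(x)\le\norm{x\mp te_i}^2\le q_i(x)/2$. Thus, $f=q_i$ near these points. If a convex function $F\colon X\to\R$ agrees with $f$ on $\delta B$ and $t\kappa<\delta$, then \eqref{eq:avg} gives
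\[
F(x)\ge\frac{t^2}4\sup_i(\xi_i(x)-2)\ge\frac{t^2}4\Bigl(\frac{\norm x}{1+\kappa}-2\Bigr).
\]
By Lemma~\ref{lem:norm}, (iii) implies (i) with $k=1$.

Now let $\delta\le1$ be as in (ii) and fix $t<\delta/\kappa$. Take a convex nondecreasing $\theta\in C^\infty(\R)$ which vanishes near $0$ and has slope one on $[t^2/4,\infty)$. Then $\theta\circ f$ is bounded, convex and $C^\infty$ on $B$. Since $f(\pm te_i)=t^2/2$, its tangent planes at $\pm te_i$ differ from those of $f$ by a fixed constant. Every convex extension of $\theta\circ f$ from $\delta B$ is therefore coercive, and Lemma~\ref{lem:norm} yields (i).
\end{proof}

For $k=1$, condition (i) holds if and only if $X^*$ is separable, see \cite[Chapter~II]{DGZ}. The last example shows that the phenomenon occurs for a familiar integral functional, and that even G\^ateaux differentiability can be lost.

\begin{example}
Let $X:=L^2(0,1)\times L^\infty(0,1)$. The functional
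\[
f(u,a):=\int_0^1\frac{u^2}a\,\mathrm ds
\]
is convex and real-analytic on the open convex set $\{\operatorname{ess\,inf}a>0\}$. No continuous, convex and G\^ateaux differentiable $F\colon X\to\R$ agrees with $f$ on a nonempty open set.

Indeed, suppose that $F=f$ near $(u,a)$. For a set $A$ of positive measure, $e_A:=a\mathbf 1_A/\sqrt{\abs A}$ has $L^2$-norm at most $\norm a_\infty$. For some $t>0$ independent of $A$, we may therefore average the tangent planes at $(u\pm te_A,a)$. As in \eqref{eq:avg}, this gives
\[
\Phi(b):=F(0,b)-T_{(u,a)}(0,b)\ge-\frac{t^2}{\abs A}\int_Ab\,\mathrm ds\qquad\forall b\in L^\infty(0,1).
\]
Since also $\Phi\ge0$, we get $\Phi(b)+\Phi(-b)\ge t^2\norm b_\infty$. By Lemma~\ref{lem:norm}, $L^\infty(0,1)$, and hence its subspace $\ell_\infty$, has an equivalent G\^ateaux differentiable norm. Day \cite{Day} proved that $\ell_\infty$ has no such norm.
\end{example}

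\begin{remark}
We leave three questions open.
\begin{enumerate}
\item Hilbert spaces satisfy $K_\delta(X)=1$ for $\delta\le1/3$. Does $K_\delta(X)=1$ for some $\delta>0$ characterize them?
\item Is $K_{1/2}(\ell_1^n)$ of order $\log n$?
\item For $k\ge2$, does Theorem~\ref{thm:ck} remain true if $\delta$ may depend on the function?
\end{enumerate}
\end{remark}

\end{document}
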